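# Simultaneously Achieving All Self-Bounding Regret Bounds in Episodic MDPs with Known Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-both-worlds guarantees for episodic Markov Decision Processes (MDPs) are commonly derived from a self-bounding inequality $\mathrm{Reg}_T\le \mathbb E\sum_t\Phi(q_t)/\sqrt t$, where $\Phi$ is concave and $q_t$ is the learner's occupancy measure. Different regularizers and tunings give incomparable functions $\Phi$. We show that, with known transition and bandit feedback, one never has to choose among them. Every MDP admits one algorithm that satisfies every such inequality (with Hölder continuous $\Phi$) that any algorithm satisfies, up to a universal factor and a gap-independent $O(\log^2T)$ term. Among inequalities that tolerate known offsets in the losses, there is a pointwise best one up to a factor of 48, with no additive term. This algorithm comes from a minimax argument. We also give an efficient algorithm, regularized by the minimum of two entropies. It satisfies the ideal inequality proposed by Jin and Luo (2020) with the optimal dependence on the horizon, while keeping the minimax adversarial regret.

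## 1 Introduction

Consider a learner who plays $T$ episodes of length $L$ in an MDP with states $S$, actions $A$ and a known transition function, observing losses only along her trajectory. Jin and Luo [1] showed that she can have $O(\log T)$ regret when the losses are stochastic and $\widetilde O(\sqrt T)$ regret when they are adversarial. Their plan was to prove, for every mapping $\pi:S\to A$,

$$\mathrm{Reg}_T\le \mathbb E\Bigg[B\sum_{t=1}^T\sum_{s}\sum_{a\ne\pi(s)}\sqrt{\frac{q_t(s,a)}{t}}\Bigg],\tag{1}$$

where $q_t(s,a)$ is the probability of visiting $(s,a)$ in episode $t$. Such a bound is called self-bounding because, under stochastic losses, its right-hand side is controlled by the regret.

They obtained (1) with an extra term. They also noticed a trade-off: retuning their regularizer improves the stochastic guarantee and worsens the adversarial one. The same trade-off appears in [2]. An MDP thus has many incomparable self-bounding inequalities, each with its own algorithm. This suggests a question about all of them at once: *can self-bounding regret bounds conflict, or does every MDP have a best one?*

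There is reason to expect conflict. For bounds that depend on the comparator, it is unavoidable: a bandit algorithm with unusually small regret against one arm has large regret against another [3].

We show that bounds depending on the learner's own occupancy measures behave differently. Take the lower envelope of all achievable comparator-dependent guarantees. A single algorithm achieves this envelope when it is evaluated at the learner's iterates (Theorem 1). This algorithm inherits the self-bounding inequalities of all other algorithms (Theorem 2). Under the standard self-bounding condition on the losses, it is also within a factor $O(\log T)$ of any algorithm that is told the optimal policy and all the gaps (Corollary 3). These factors do not depend on the MDP.

We then bound the best inequality from both sides. An efficient algorithm satisfies (1) exactly, with $B=O(L)$, together with $O(\sqrt{L|S||A|T})$ worst-case regret (Theorem 4). Conversely, $B=\Omega(L)$ is necessary in general. On every MDP, every valid bound also dominates the sum in (1), minimized over $\pi$, up to a factor $O(\log(|S||A|))$ (Theorem 6).

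**Techniques.** Adding a known linear function to the losses converts a self-bounding inequality into a comparator-dependent guarantee. Our main step is the reverse conversion. After passing to a Bayesian problem, we run in each epoch the guarantee best suited to the current posterior, and mix it with Thompson sampling. Thompson sampling is there only to make the learner's iterates as spread out as the posterior. Its regret is never bounded separately: we alter the losses shown to the other algorithm so that this algorithm's guarantee pays for both.

The efficient algorithm uses Follow-the-Regularized-Leader (FTRL). As in [1], its regularizer is non-decomposable. It takes the pointwise minimum of two entropies, where hybrid regularizers take a sum, and one of the two vanishes on all deterministic policies.

**Related work.** Self-bounding analyses for bandits were developed in [4, 5, 6]. For MDPs with known transition, the minimax regret is $\sqrt{L|S||A|T}$ up to logarithms [7]. Write $U=L^2\sum_s\sum_{a\ne\pi^\star(s)}\ln(eT)/\Delta(s,a)$, where $\Delta$ denotes the gaps.

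- Jin, Huang and Luo [2] introduced loss shifting for MDPs. With minimax tuning, their stochastic regret is $O(L^2U+L|S|\log T/\Delta_{\min})$.
- Dann, Wei and Zimmert [8] obtained $O(U)$ plus an additive logarithmic term, with adversarial regret $\widetilde O(\sqrt{L^3|S||A|T})$.
- Li, Tsuchiya and Yamanishi [9] obtained $O(U)$ with worst-case regret $O(\sqrt{L|S||A|T\log T}+L|S||A|\log T)$. They also give data-dependent bounds, which we do not pursue.

Corollary 5 removes the $\sqrt{\log T}$ factor and the additive term from the last bound.

The closest general result is the black-box reduction of [10]. It also runs biased algorithms in growing epochs, but it requires stability under importance weighting and yields bounds in terms of a single minimal gap. Achievability of adaptive bounds under full information was studied in [11]. We know of no earlier result on the set of all self-bounding inequalities.

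Several of our tools are borrowed. The passage to a Bayesian problem and the use of concave functions of the posterior follow [12, 13, 14]. Moving a regret term from the learner to the comparator by correcting the losses appears in [15, 4]. Our second entropy is a Tsallis analogue of conditional entropy [16]. Our stability analysis builds on the loss shifting of [2]; related ways of limiting the shift or softening the value function appear in [8, 17].

## 2 Preliminaries

The states form layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, and the known transition function $P$ moves from each layer to the next. We assume $|A|\ge2$ and delete unreachable states. Let $X=(S\setminus\{s_L\})\times A$.

In episode $t$, the learner chooses a distribution $p_t$ over deterministic policies, using her past observations and private randomness. This includes the stochastic policies of [1], which are product distributions. The adversary chooses $\ell_t\in[0,1]^X$, using the policies and trajectories of earlier episodes and its own randomness. A policy is then drawn from $p_t$ and executed, and the learner sees the visited pairs and their losses. A guarantee always means a guarantee against all such adversaries.

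**Occupancy measures.** Let $q^\pi(s,a)$ be the probability that policy $\pi$ visits $(s,a)$, and write $q(s)=\sum_aq(s,a)$. The occupancy measures form the polytope $\Omega$ of nonnegative vectors with $q(s_0)=1$ and $q(s)=\sum_{s',a'}P(s|s',a')q(s',a')$ for $s\ne s_0,s_L$. Each $q\in\Omega$ is generated by the policy $\pi(a|s)=q(s,a)/q(s)$, chosen arbitrarily where $q(s)=0$, and satisfies $\langle q,\mathbf 1\rangle=L$. With $q_t=\sum_\pi p_t(\pi)q^\pi$, define

$$\mathrm{Reg}_T(u)=\mathbb E\sum_{t=1}^T\langle q_t-u,\ell_t\rangle,\qquad \mathrm{Reg}_T=\max_{u\in\Omega}\mathrm{Reg}_T(u).$$

**More notation.** Given $q$, fix a *leading* action $a_s\in\arg\max_aq(s,a)$ at each state, and call the other pairs *minor*. Let $R_s=\sum_{a\ne a_s}\sqrt{q(s,a)}$. The letter $c$ denotes positive universal constants.

### 2.1 Conditions on loss functions

Let $\pi^\star:S\to A$, and let $\Delta:X\to[0,\infty)$ vanish on the pairs $(s,\pi^\star(s))$. The self-bounding condition with constant $C\ge0$ is

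$$\mathrm{Reg}_T\ge\mathbb E\sum_{t=1}^T\langle q_t,\Delta\rangle-C.\tag{2}$$

As in [5, 2], it is required only along the learner's own iterates. For i.i.d. losses with mean $\mu$, it holds with $C=0$ and the usual gap function of $\mu$, which satisfies $\langle q,\Delta\rangle=\langle q,\mu\rangle-\min_{u\in\Omega}\langle u,\mu\rangle$. Corrupted stochastic losses satisfy it with $C$ proportional to the corruption [1].

### 2.2 Self-bounding and comparator-dependent bounds

A *profile* is a continuous concave function $\Phi:\Omega\to[0,\infty)$. For $\kappa\ge0$, it is *$\kappa$-valid* if, for every $T$, some algorithm guarantees

$$\mathrm{Reg}_T\le\mathbb E\sum_{t=1}^T\frac{\Phi(q_t)}{\sqrt t}+\kappa\ln(eT).$$

It is *valid with offsets* if, for every $T$ and all $\theta_1,\dots,\theta_T\in\mathbb R^X$, some algorithm that knows these vectors guarantees

$$\max_{u\in\Omega}\mathbb E\sum_{t=1}^T\langle q_t-u,\ell_t+\theta_t\rangle\le\mathbb E\sum_{t=1}^T\frac{\Phi(q_t)}{\sqrt t}.\tag{3}$$

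The second notion says that a known component of the loss costs nothing. FTRL handles such a component by adding it to its objective.

An affine function $\lambda:\Omega\to\mathbb R$ is *attainable in $n$ episodes* if some algorithm guarantees $\mathrm{Reg}_n(u)\le\lambda(u)$ for all $u\in\Omega$. Our central object is the envelope

$$\Lambda_n(q)=\inf\{\lambda(q):\lambda\text{ is attainable in }n\text{ episodes}\},$$

which depends only on the MDP and $n$.

## 3 Algorithms and Main Results

### 3.1 One algorithm for all bounds

**Theorem 1.** *For every MDP there is an algorithm $\mathcal U$ that guarantees, for all $T$,*

$$\mathrm{Reg}_T\le24\,\mathbb E\sum_{t=1}^T\frac{\Lambda_t(q_t)}{t}.$$

For example, if the minimax regret of this particular MDP is at most $\rho\sqrt n$ for all $n$, then $\Lambda_n\le\rho\sqrt n$, and $\mathcal U$ has regret at most $48\rho\sqrt T$. The next theorem answers our question.

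**Theorem 2.** *The following hold for every MDP.*

*(a) Let $\Phi$ be any $\kappa$-valid profile with $|\Phi(q)-\Phi(q')|\le K\|q-q'\|_1^{1/2}$ on $\Omega$. Then $\mathcal U$ guarantees*

$$\mathrm{Reg}_T\le96\,\mathbb E\sum_{t=1}^T\frac{\Phi(q_t)}{\sqrt t}+48(\kappa+K^2)\ln^2(eT).$$

*(b) Let $\Phi_P$ be the pointwise infimum of all profiles that are valid with offsets. Then $48\Phi_P$ is itself valid with offsets. Moreover, $\mathcal U$ guarantees $\mathrm{Reg}_T\le48\,\mathbb E\sum_{t\le T}\Phi_P(q_t)/\sqrt t$ for all $T$.*

The algorithm $\mathcal U$ does not depend on $\Phi$, and nothing is paid for the number of profiles. The Hölder condition holds for the profile in (1) with $K=B\sqrt{|S||A|}$.

Theorem 1 also gives a comparison purely in terms of regret.

**Corollary 3.** *Let $\Delta$ be the gap function of some $\mu\in[0,1]^X$, and let $U_0\ge0$ and $0<z\le1/96$. Suppose that for each $n\le T$ some algorithm, which may know $\mu$, $z$ and $n$, has $\mathrm{Reg}_n\le U_0+zC$ whenever (2) holds with horizon $n$ and constant $C$. Then under (2), $\mathcal U$ has*

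$$\mathrm{Reg}_T\le96\big(U_0\ln(eT)+zC\big).$$

The logarithm is necessary already for two arms (Appendix B).

### 3.2 An efficient algorithm

Define

$$H(q)=\sum_{(s,a)\in X}\sqrt{q(s,a)},\qquad G(q)=H(q)-\sum_{s\ne s_L}\sqrt{q(s)},\qquad \psi(q)=\min\{H(q),\,LG(q)\}.$$

All three are concave (Lemma 10). For every mapping $\pi:S\to A$,

$$\frac12\sum_sR_s\le G(q)\le\sum_s\sum_{a\ne\pi(s)}\sqrt{q(s,a)}.\tag{4}$$

The upper bound uses $q(s)\ge q(s,\pi(s))$. The lower bound uses $q(s)\le y^2+yR_s\le(y+R_s/2)^2$ with $y=\sqrt{q(s,a_s)}$.

The extra term in [1] arises because their regularizer takes different values on different deterministic policies. By (4), $G$ is zero on all of them.

> **Algorithm 1: FTRL with the minimum of two entropies**
>
> **Input:** offsets $\theta_t$ (zero in the standard problem).
>
> **For** $t=1,2,\dots$:
> 1. Choose $q_t\in\Omega$ minimizing $F_t(q)=\big\langle q,\sum_{\tau<t}\widehat\ell_\tau+\sum_{\tau\le t}\theta_\tau\big\rangle-\sqrt t\,\psi(q)$.
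> 2. Execute $\pi_t(a|s)=q_t(s,a)/q_t(s)$.
> 3. Set $\widehat\ell_t(s,a)=\ell_t(s,a)/q_t(s,a)$ on the visited pairs, and $0$ elsewhere.

Step 1 is a convex program in $|X|$ variables. There is no log-barrier and no parameter to tune.

**Theorem 4.** *Algorithm 1 guarantees (3) with $\Phi=81\psi$. In particular, with zero offsets it satisfies (1) with $B=81L$.*

**Corollary 5.** *With zero offsets, Algorithm 1 always has $\mathrm{Reg}_T\le162\sqrt{L|S||A|T}$. If (2) holds with $\Delta(s,a)>0$ for all $a\ne\pi^\star(s)$, then*

$$\mathrm{Reg}_T=O\big(U+\sqrt{UC}\big),\qquad U=L^2\sum_s\sum_{a\ne\pi^\star(s)}\frac{\ln(eT)}{\Delta(s,a)}.$$

By Theorem 2(b), $\mathcal U$ has the same guarantees up to a constant. In particular, its stochastic regret is $O(\log T)$.

Finally, the sum in (1) is forced on every algorithm.

**Theorem 6.** *In any MDP, let $x\ge1/n$ and suppose that $q\in\Omega$ has $M$ minor pairs with $x\le q(s,a)\le2x$. Then $\Lambda_n(q)\ge cM\sqrt{nx}$. Consequently,*

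$$\frac{c\,G}{\ln|X|}\le\Phi_P\le81\min\{H,LG\},$$

*and the lower bound also holds for every profile in Theorem 2(a). For every $L$ there is an MDP on which (1) requires $B\ge cL$.*

## 4 Analysis Sketch

**First step.** The right-hand side in Theorem 1 is concave in the learner's strategy, when strategies are written in sequence form. By the minimax theorem, we may therefore assume a known prior on the adversary, the comparator $u$ and the horizon. Let $m_t$ and $\bar\ell_t$ be the posterior means of $u$ and $\ell_t$.

**Second step.** At time $2^k$, pick an algorithm whose guarantee nearly touches $\Lambda_{2^k}$ at $m_{2^k}$. During the next $2^k$ episodes, follow its proposal $q'_t$ with probability $1/2$, and otherwise play $m_t$. The regret of this mixture is

$$\mathbb E\big\langle\tfrac12(q'_t+m_t)-u,\ \ell_t\big\rangle=\mathbb E\big\langle q'_t-u,\ \ell_t-\tfrac12\bar\ell_t\big\rangle.$$

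The right-hand side is the chosen algorithm's regret on bounded losses that we can simulate. Since $m_t$ is a martingale, the resulting cost $\Lambda_{2^k}(m_{2^k})$ can be charged to the earlier episodes in which $m_t$ was played (Appendix A).

**Third step.** Given a valid profile, add one of its tangent planes to the losses. This cancels the learner's term and leaves the tangent evaluated at the comparator, which bounds $\Lambda_n$ (Appendix B).

**Fourth step.** Each iterate of Algorithm 1 is also the FTRL iterate for a convex combination of $H$ and $LG$ that agrees with $\psi$ at that point. It thus suffices to bound the stability of each entropy by its own value (Appendix C). For the lower bound, a volume argument produces a random comparator with mean $q$ that correlates with many small loss perturbations at once (Appendix D).

## 5 Conclusion

With known transition, self-bounding inequalities are compatible with one another, and the envelope $\Lambda_n$ governs all of them. Three matters remain open. The algorithm $\mathcal U$ is not known to be efficient. We do not know whether the $\log^2T$ in Theorem 2(a) can be reduced to $\log T$. Our explicit bounds determine $\Phi_P$ only within a factor $O(L\log|X|)$.

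## A Proof of Theorem 1

**Lemma 7.** *The function $\Lambda_n$ is nonnegative, concave and continuous, and $\Lambda_n\le\Lambda_{n+1}$ and $\Lambda_{2n}\le2\Lambda_n$. An algorithm attaining $\lambda$ has expected regret at most $\lambda(\mathbb Eu)$ against a random comparator $u$ that the adversary draws before play.*

*Proof.* Zero losses show that attainable functions are nonnegative, and the constant $nL$ is attainable. An infimum of affine functions is concave and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous [18, Theorem 10.2].

Padding with a zero loss gives monotonicity. Running an algorithm twice gives $\Lambda_{2n}\le2\Lambda_n$, since conditionally on the first run, the second faces an admissible adversary. The last claim follows by conditioning on $u$. ∎

### A.1 A finite game

It suffices to handle losses in $\{0,1\}$. The learner can replace each observed loss by an independent Bernoulli variable with that mean, which is equivalent to the adversary rounding all losses and preserves the expected regret. By conditioning and linearity, it also suffices to handle deterministic adversaries and deterministic comparator policies.

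Fix $N$. A *scenario* $\omega$ consists of such an adversary for $N$ episodes, the occupancy measure $u$ of a deterministic policy, and a horizon $T\le N$. There are finitely many scenarios. A *history* $h$ lists the drawn policies, trajectories and observed losses so far.

We describe a learner $p(\pi|h)$ without private randomness by her *plan* [19]. Let $x(h)$ be the product of the probabilities she assigned to the policies drawn in $h$, and let $x(h,\pi)=x(h)p(\pi|h)$. Plans are exactly the nonnegative solutions of

$$x(\emptyset)=1,\qquad\sum_\pi x(h,\pi)=x(h),\qquad x(h')=x(h,\pi),$$

where $h'$ is any extension of $h$ by one episode with policy $\pi$. They form a compact polytope.

In scenario $\omega$, history $h$ has probability $x(h)c_\omega(h)$, where $c_\omega(h)\ge0$ does not depend on the learner. Let $\ell_\omega(h)$ be the adversary's next loss. The quantity

$$f(x,\omega)=\mathbb E\sum_{t=1}^T\Big(\langle q_t-u,\ell_t\rangle-\frac{24}t\Lambda_t(q_t)\Big)$$

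is the sum, over $t\le T$ and histories $h$ of length $t-1$, of

$$c_\omega(h)\Bigg[\sum_\pi x(h,\pi)\langle q^\pi-u,\ell_\omega(h)\rangle-\frac{24}t\,x(h)\,\Lambda_t\Big(\frac{\sum_\pi x(h,\pi)q^\pi}{x(h)}\Big)\Bigg].$$

The last term is read as zero when $x(h)=0$. It involves the perspective of a bounded continuous concave function, so $f$ is convex and continuous in $x$. By Sion's minimax theorem,

$$\min_x\max_\omega f(x,\omega)=\max_\nu\min_x\mathbb E_{\omega\sim\nu}f(x,\omega),\tag{5}$$

where $\nu$ ranges over priors on scenarios.

### A.2 The Bayesian problem

**Lemma 8.** *For every prior $\nu$, $\min_x\mathbb E_{\omega\sim\nu}f(x,\omega)\le0$.*

*Proof.* Fix $\varepsilon>0$. We construct a learner with private randomness whose expected payoff is at most $3N\varepsilon$. This suffices, because fixing her randomness at a suitable value gives a plan that does at least as well.

Let $\mathcal F_t$ be generated by $\min\{T,t\}$ and the history of the first $\min\{T,t-1\}$ episodes, so that $\{T\ge t\}\in\mathcal F_t$. Put $m_t=\mathbb E[u|\mathcal F_t]\in\Omega$ and, on $\{T\ge t\}$, $\bar\ell_t=\mathbb E[\ell_t|\mathcal F_t]$.

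Given $T\ge t$, the history $h$ and the learner's private randomness, the law of $\omega$ is proportional to $\nu(\omega)c_\omega(h)\mathbb I\{T\ge t\}$. Hence $m_t$ and $\bar\ell_t$ are functions of $h$ that do not depend on the learner, and her private randomness carries no further information about $\omega$.

*The learner.* Epoch $k\ge0$ consists of episodes $n,\dots,2n-1$, where $n=2^k$. At its start, choose $\lambda$ attainable in $n$ episodes with $\lambda(m_n)\le\Lambda_n(m_n)+\varepsilon$, and start an algorithm $\mathcal A$ that attains it. In episode $t$, $\mathcal A$ proposes a distribution with occupancy measure $q'_t$. Flip a fresh fair coin $\xi_t\in\{0,1\}$.

- If $\xi_t=1$, play this distribution. Give $\mathcal A$ the drawn policy, the trajectory, and the values of $(2\ell_t+\mathbf 1-\bar\ell_t)/3$ along it.
- If $\xi_t=0$, play a distribution with occupancy measure $m_t$. Give $\mathcal A$ a simulated episode of its own proposal with zero losses. This is possible because $P$ is known.

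*Regret in one epoch.* Condition on $\mathcal F_n$, with $T\ge n$. Algorithm $\mathcal A$ sees the losses

$$\ell'_t=\mathbb I\{T\ge t\}\,\xi_t\,\frac{2\ell_t+\mathbf 1-\bar\ell_t}3\in[0,1]^X,$$

where its run is completed with zero losses after episode $T$. These losses come from an admissible adversary. That adversary privately draws $\omega$ from the posterior, flips the coins, and simulates the real episodes with $\xi_t=0$. It reads the other real episodes from the past play of $\mathcal A$. By Lemma 7,

$$\mathbb E\Big[\sum_{t=n}^{2n-1}\langle q'_t-u,\ell'_t\rangle\,\Big|\,\mathcal F_n\Big]\le\lambda(m_n).$$

Next, condition on $\mathcal F_t$ with $T\ge t$, and on $q'_t$. Since $\langle q'_t-u,\mathbf 1\rangle=0$,

$$\mathbb E\langle q'_t-u,\ell'_t\rangle=\frac16\Big(\langle q'_t+m_t,\bar\ell_t\rangle-2\,\mathbb E\langle u,\ell_t\rangle\Big)=\frac13\,\mathbb E\langle q_t-u,\ell_t\rangle.\tag{6}$$

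Summing over the epochs gives

$$\mathbb E\sum_{t=1}^T\langle q_t-u,\ell_t\rangle\le3\sum_{k:\,2^k\le N}\mathbb E\big[\mathbb I\{T\ge2^k\}\Lambda_{2^k}(m_{2^k})\big]+3N\varepsilon.\tag{7}$$

*Charging earlier episodes.* Let $n=2^k$ and $n/2<t\le n$. Nonnegativity of $\Lambda_n$, Jensen's inequality for the martingale $(m_t)$, and $\Lambda_n\le\Lambda_{2t}\le2\Lambda_t$ give

$$\mathbb E[\mathbb I\{T\ge n\}\Lambda_n(m_n)]\le\mathbb E[\mathbb I\{T\ge t\}\Lambda_n(m_t)]\le2\,\mathbb E[\mathbb I\{T\ge t\}\Lambda_t(m_t)].$$

The last expression is at most $4\,\mathbb E[\mathbb I\{T\ge t\}\Lambda_t(q_t)]$, because $q_t=m_t$ whenever $\xi_t=0$.

Average this bound over the integers $t\in(n/2,n]$, each of which receives weight at most $2/t$. These intervals are disjoint for different $k$. The right-hand side of (7) is therefore at most $24\,\mathbb E\sum_{t\le T}\Lambda_t(q_t)/t+3N\varepsilon$. ∎

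*Proof of Theorem 1.* By (5) and Lemma 8, for each $N$ some plan satisfies the bound for all $T\le N$. Plans for infinitely many episodes form a compact subset of a countable product of intervals. Those satisfying the bound up to time $N$ form nonempty, closed, nested subsets. Any plan in their intersection, combined with the rounding of losses, defines $\mathcal U$. ∎

## B Proof of Theorem 2 and Corollary 3

**Lemma 9.** *Let $a\in\mathbb R$ and $g_1,\dots,g_n\in[0,1/2]^X$. If some algorithm guarantees $\mathrm{Reg}_n\le a+\mathbb E\sum_{t\le n}\langle q_t,g_t\rangle$, then $\Lambda_n(q)\le2a+2\sum_{t\le n}\langle q,g_t\rangle$ for all $q\in\Omega$.*

*Proof.* Feed the algorithm the losses $\ell_t/2+g_t\in[0,1]^X$. Its guarantee gives

$$\tfrac12\mathrm{Reg}_n(u)+\mathbb E\sum_t\langle q_t-u,g_t\rangle\le a+\mathbb E\sum_t\langle q_t,g_t\rangle.$$

Thus $u\mapsto2a+2\sum_t\langle u,g_t\rangle$ is attainable. ∎

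*Proof of Theorem 2(a).* The tangents of $\Phi$ may be too steep for Lemma 9, so define, for $y\in\mathbb R^X$,

$$\phi_t(y)=\max_{q\in\Omega}\Big\{\frac{\Phi(q)}{\sqrt t}-\frac14\|y-q\|_1\Big\}.$$

This function is concave and $\frac14$-Lipschitz in $\|\cdot\|_1$. Since $K\sqrt{d/t}-d/4\le K^2/t$ for all $d\ge0$, we have $\Phi/\sqrt t\le\phi_t\le\Phi/\sqrt t+K^2/t$ on $\Omega$.

Fix $q_0\in\Omega$. Adding $\mathbf 1/4$ to a supergradient of $\phi_t$ at $q_0$ gives $g_t\in[0,1/2]^X$ with

$$\Phi(q)/\sqrt t\le\phi_t(q_0)+\langle q-q_0,g_t\rangle\qquad\text{for all }q\in\Omega.$$

Lemma 9, with $a=\kappa\ln(en)+\sum_{t\le n}(\phi_t(q_0)-\langle q_0,g_t\rangle)$, yields

$$\Lambda_n(q_0)\le4\sqrt n\,\Phi(q_0)+2(\kappa+K^2)\ln(en).\tag{8}$$

Substitute this into Theorem 1 and use $\sum_{t\le T}1/t\le\ln(eT)$. ∎

*Proof of Theorem 2(b).* The infimum is over a nonempty set by Theorem 4. As in Lemma 7, $\Phi_P$ is concave and continuous.

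Fix $q_0\in\Omega$ and $\varepsilon>0$. A profile is the infimum of its affine majorants, and affine functions on $\Omega$ are linear because $\langle q,\mathbf 1\rangle=L$. So there are a profile $\Phi$ valid with offsets and a vector $g$ with $\Phi\le\langle\cdot,g\rangle$ on $\Omega$ and $\langle q_0,g\rangle\le\Phi_P(q_0)+\varepsilon$.

Given offsets $\theta_1,\dots,\theta_n$, run the algorithm that (3) provides for the offsets $\theta_t+g/\sqrt t$. The terms $\langle q_t,g\rangle/\sqrt t$ cancel, leaving

$$\mathbb E\sum_{t\le n}\langle q_t-u,\ell_t+\theta_t\rangle\le2\sqrt n\,\langle u,g\rangle\qquad\text{for all }u\in\Omega.\tag{9}$$

With zero offsets this gives $\Lambda_n\le2\sqrt n\,\Phi_P$, and Theorem 1 gives the claim about $\mathcal U$.

To show that $48\Phi_P$ is valid with offsets, fix $N$ and $\theta_1,\dots,\theta_N$, and set $\theta_t=0$ for $t>N$. Repeat Appendix A with three changes.

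1. All scenarios have $T=N$, and the payoff uses $\ell_t+\theta_t$.
2. $\Lambda_n$ is replaced by $2\sqrt n\,\Phi_P$, which has all the properties listed for $\Lambda_n$ in Lemma 7.
3. In each epoch, $\mathcal A$ is the algorithm from (9) for $q_0=m_n$ and the offsets $\theta_t/6$ of that epoch.

Since $\mathbb E\langle m_t-u,\theta_t\rangle=0$, we have $\mathbb E\langle q'_t-u,\theta_t/6\rangle=\frac13\mathbb E\langle q_t-u,\theta_t\rangle$. Thus (6) holds with the offsets included, and the rest of the proof is unchanged. ∎

*Proof of Corollary 3.* For the assumed algorithm and any adversary, (2) holds with $C=(\mathbb E\sum_{t\le n}\langle q_t,\Delta\rangle-\mathrm{Reg}_n)_+$. Whatever the sign of $\mathrm{Reg}_n$, it follows that $\mathrm{Reg}_n\le U_0+z\,\mathbb E\sum_{t\le n}\langle q_t,\Delta\rangle$.

Lemma 9, with $g_t=z\mu$ and $a=U_0-zn\min_u\langle u,\mu\rangle$, gives $\Lambda_n(q)\le2U_0+2zn\langle q,\Delta\rangle$. By Theorem 1 and (2), $\mathcal U$ satisfies

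$$\mathrm{Reg}_T\le48U_0\ln(eT)+48z(\mathrm{Reg}_T+C).$$

Rearrange, using $48z\le1/2$. ∎

**The logarithm in Corollary 3.** Take $L=1$ and two arms, the second with gap $\delta$. For $b_t=\frac{z\delta}4\sqrt{n/t}$, we have

$$81\sqrt{q(2)/t}\le b_tq(2)+\frac{81^2}{z\delta\sqrt{nt}}.$$

The mean $\bar b$ of $b_1,\dots,b_n$ is at most $z\delta/2$. Run Algorithm 1 with offsets $b_t-\bar b$ on the second arm. These sum to zero, so Theorem 4 gives $\mathrm{Reg}_n\le2\cdot81^2/(z\delta)+\frac z2\mathbb E\sum_t\delta q_t(2)$. The hypothesis of Corollary 3 therefore holds with $U_0=O(1/(z\delta))$, independently of $T$. By the Lai–Robbins lower bound, no single algorithm has $o(\log T)$ regret on all two-armed Bernoulli instances.

## C Proof of Theorem 4 and Corollary 5

For a function $F$ differentiable at $q$, let $D_F(u,q)=F(q)+\langle\nabla F(q),u-q\rangle-F(u)$. For the square root this equals $d(x,y)=(\sqrt x-\sqrt y)^2/(2\sqrt y)$.

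**Lemma 10 (Curvature).** *Let $u\ge0$ and $q>0$, and put $\pi(a|s)=q(s,a)/q(s)$. Then*

$$D_G(u,q)\ge\sum_{s,a}\big(1-\sqrt{\pi(a|s)}\big)\,d\big(u(s,a),q(s,a)\big).$$

*Each state's term in $G$ is concave, and so are $G$ and $\psi$.*

*Proof.* State $s$ contributes $\sum_ad(u(s,a),q(s,a))-d(u(s),q(s))$. The Euclidean triangle inequality gives

$$\big(\sqrt{u(s)}-\sqrt{q(s)}\big)^2\le\sum_a\big(\sqrt{u(s,a)}-\sqrt{q(s,a)}\big)^2.$$

Dividing by $2\sqrt{q(s)}$ proves the bound. Each state's term thus lies below all its tangents and is concave. Finally, $\psi$ is a minimum of concave functions. ∎

We use the following scalar inequality. For $x\ge0$, $y,w>0$ and $z\ge-w/(4\sqrt y)$,

$$(y-x)z-w\,d(x,y)\le4y^{3/2}z^2/w,\tag{10}$$

and the factor $4$ improves to $2$ if $z\ge0$. Indeed, with $\sqrt x=(1+r)\sqrt y$, the left side equals $-2yzr-(yz+w\sqrt y/2)r^2$, which is at most $y^2z^2/(yz+w\sqrt y/2)$.

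**Lemma 11 (Stability).** *Let $q\in\Omega$ be positive, and let $\widehat\ell$ be the estimator of $\ell\in[0,1]^X$ obtained by executing the policy $\pi$ of $q$. For $\beta>0$, put $Z_F(\beta)=\max_{u\in\Omega}\{\langle q-u,\widehat\ell\rangle-\beta D_F(u,q)\}$. Then*

$$\mathbb EZ_H(\beta)\le\frac{2H(q)}\beta,\qquad\mathbb EZ_G(\beta)\le\frac{80L^2G(q)}\beta.$$

*Proof.* The first bound follows from (10) and $\mathbb E\,\widehat\ell(s,a)^2\le1/q(s,a)$.

For the second, let $\tau_s=\beta/(16R_s)$. Define a truncated value function by $V(s_L)=0$ and

$$Q(s,a)=\widehat\ell(s,a)+\sum_{s'}P(s'|s,a)V(s'),\qquad V(s)=\min\{\pi(a_s|s)Q(s,a_s),\ \tau_s\}.$$

Put $z(s,a)=Q(s,a)-V(s)$. Flow conservation gives $\langle u,z\rangle=\langle u,\widehat\ell\rangle-V(s_0)$ for all $u\in\Omega$, so we may replace $\widehat\ell$ by $z$ in $Z_G$.

By backward induction, $0\le Q\le\widehat Q$, where $\widehat Q$ is the ordinary Q-function of $\pi$ for the loss $\widehat\ell$. The probability of visiting both $(s,a)$ and $(s',a')$ is at most $q(s',a')$, so $q(s,a)\widehat Q(s,a)\le\langle q,\widehat\ell\rangle\le L$. Also $\mathbb E\widehat Q(s,a)\le L$. Hence

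$$\mathbb E\big[q(s,a)Q(s,a)^2\big]\le L^2.\tag{11}$$

Now apply Lemma 10 and maximize over each coordinate $u(s,a)\ge0$ separately.

*Minor pairs.* Here $\pi(a|s)\le1/2$, so $1-\sqrt{\pi(a|s)}\ge1/4$. Also $z(s,a)\ge-\tau_s\ge-\beta/(16\sqrt{q(s,a)})$. By (10) with $w=\beta/4$, the pair contributes at most

$$\frac{16}\beta\,q(s,a)^{3/2}\big(Q(s,a)^2+Q(s,a_s)^2\big).$$

By (11) and $q(s,a)\le q(s,a_s)$, the expectation is at most $32L^2\sqrt{q(s,a)}/\beta$.

*Leading pairs.* Abbreviate $y=q(s,a_s)$, $Q=Q(s,a_s)$ and $\delta=1-\pi(a_s|s)$. Then

$$z(s,a_s)=\delta Q+\big((1-\delta)Q-\tau_s\big)_+.$$

Since $1-\sqrt{1-\delta}\ge\delta/2$, we apply (10) to the first summand with $w=\beta\delta/2$. This gives $4\delta y^{3/2}Q^2/\beta$, which is at most $4R_syQ^2/\beta$ because $\delta\sqrt y\le\sqrt{\delta q(s)}\le R_s$.

The second summand is at most $Q^2/(4\tau_s)$ and is multiplied by $y-u(s,a_s)\le y$. It therefore also contributes at most $4R_syQ^2/\beta$. By (11), the pair contributes at most $8L^2R_s/\beta$ in expectation.

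Altogether $\mathbb EZ_G(\beta)\le40L^2\sum_sR_s/\beta$, and (4) finishes the proof. ∎

*Proof of Theorem 4.* We first check that $q_t>0$. Suppose $q\in\Omega$ has a zero coordinate, and take one, $(s,a)$, in the earliest layer. Then $q(s)>0$, since $s$ is reachable. Mix $q$ with weight $\varepsilon$ of the uniform policy's occupancy measure. In both $H$ and $G$, the term of $s$ increases by order $\sqrt\varepsilon$. The other terms are concave and nonnegative, so they decrease by at most $O(\varepsilon)$. Hence $q$ does not minimize $F_t$.

Write $\psi_\alpha=\alpha H+(1-\alpha)LG$, so that $\psi=\min_{\alpha\in[0,1]}\psi_\alpha$. By the minimax theorem there is $\alpha_t$, determined by the past, such that $\psi_{\alpha_t}(q_t)=\psi(q_t)$ and $q_t$ still minimizes $F_t$ when $\psi$ is replaced by $\psi_{\alpha_t}$. First-order optimality and $\psi\le\psi_{\alpha_t}$ give

$$F_t(u)\ge F_t(q_t)+\sqrt t\,D_{\psi_{\alpha_t}}(u,q_t)\qquad\text{for all }u\in\Omega.$$

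With $Z_t=\alpha_tZ_H(\sqrt t)+(1-\alpha_t)Z_G(L\sqrt t)$, evaluated at $q_t$ and $\widehat\ell_t$, this implies

$$F_t(u)+\langle u,\widehat\ell_t\rangle\ge F_t(q_t)+\langle q_t,\widehat\ell_t\rangle-Z_t.\tag{12}$$

By Lemma 11, the conditional mean of $Z_t$ is at most $80\psi_{\alpha_t}(q_t)/\sqrt t=80\psi(q_t)/\sqrt t$.

Sum (12) over $t$, using $q_{t+1}$ in place of $u$ for $t<T$ and the comparator $u$ for $t=T$. This gives

$$\sum_{t=1}^T\langle q_t-u,\widehat\ell_t+\theta_t\rangle\le\sum_{t=1}^T\Big((\sqrt t-\sqrt{t-1})\psi(q_t)+Z_t\Big)-\sqrt T\psi(u).$$

Take expectations, and use unbiasedness, $\psi\ge0$ and $\sqrt t-\sqrt{t-1}\le1/\sqrt t$. This proves (3), and (1) follows from (4). ∎

*Proof of Corollary 5.* By Cauchy–Schwarz, $\psi\le H\le\sqrt{L|S||A|}$, which gives the first claim. Under (2), inequality (1) and AM–GM give

$$\mathrm{Reg}_T\le z(\mathrm{Reg}_T+C)+\frac{81^2U}{4z}\qquad\text{for all }z>0.$$

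Take $z=\min\{1/2,\sqrt{U/C}\}$ and rearrange. ∎

## D Proof of Theorem 6

Let $I$ be the set of the $M\ge1$ minor pairs with $x\le q_i\le2x$.

**Lemma 12.** *Let $\sigma$ be uniform on $[-1,1]^I$. There is a function $u=u(\sigma)\in\Omega$ with $\mathbb Eu=q$, $u_i\le3x$ for $i\in I$, and $\mathbb E\sum_{i\in I}u_i\sigma_i\ge xM/100$.*

*Proof.* Call a state *marked* if it has a pair in $I$, and let $m\le M$ be the number of marked states. Let $J$ be the set of their leading pairs, so that $q_i\ge x$ on $I\cup J$. Let $\pi$ be the policy of $q$.

Given $r\in[-1,1]^{I\cup J}$, define $w(r)\in\mathbb R^X$ layer by layer. Set $w_i=xr_i$ on $I\cup J$, and $w=0$ on the other pairs of marked states. At an unmarked state, set

$$w(s,a)=\pi(a|s)\sum_{s',a'}P(s|s',a')w(s',a').$$

By induction $|w|\le q$, and $w$ conserves flow at unmarked states.

Let $p(s|i)$ be the probability under $\pi$ that $s$ is the first marked state visited after pair $i$. Conservation at the marked states reads $\Gamma r=0$. Here $\Gamma$ has $m$ rows, and its column for $i=(s,a)\in I\cup J$ is $e_s-p(\cdot|i)$. So $q+w(r)\in\Omega$ whenever $\Gamma r=0$.

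The submatrix $\Gamma_J$ is triangular with unit diagonal. Every column of $\Gamma$ has Euclidean norm at most $2$, so by Hadamard's inequality all $m\times m$ subdeterminants are at most $2^m$ in absolute value.

By linear programming duality,

$$\chi(\sigma):=\max\{\langle r_I,\sigma\rangle:\Gamma r=0,\ \|r\|_\infty\le1\}=\min_{v\in\mathbb R^m}\|(\sigma,0)-\Gamma^\top v\|_1.$$

Since $\Gamma$ has rank $m$, some minimizer has zero residual on a set $E$ of $m$ coordinates with $\Gamma_E$ invertible. Fix such an $E$, and let $y\in\mathbb R^M$ be the residual outside $E$.

The maps $(\sigma,v)\mapsto(\sigma,0)+\Gamma^\top v$ and $(y,v)\mapsto(y,0_E)+\Gamma^\top v$ have determinants $\pm1$ and $\pm\det\Gamma_E$. The change of coordinates between them is block triangular, with the identity as its block in $v$. Hence $\sigma$ is a linear function of $y$ whose determinant is at most $2^m$ in absolute value.

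There are at most $2^{M+m}$ sets $E$, and the $\ell_1$-ball of radius $\rho$ in $\mathbb R^M$ has volume $(2\rho)^M/M!$. Therefore

$$\Pr[\chi(\sigma)\le\rho]\le2^{M+2m}\frac{\rho^M}{M!}\le\Big(\frac{8e\rho}M\Big)^M.$$

For $\rho=M/50$ this is below $1/2$, so $\mathbb E\chi(\sigma)\ge M/100$.

Choose a measurable maximizer $r(\sigma)$. Replacing it by $(r(\sigma)-r(-\sigma))/2$, we may assume it is odd. Then $u=q+w(r(\sigma))$ has the required properties. ∎

*Proof of Theorem 6.* Let $b=1/400$, $\bar N=2400\lceil nx\rceil$ and $\varepsilon=c_0/\sqrt{nx}$, where $c_0\le1/4$ is a small universal constant.

The adversary draws $\sigma$ and $u$ as in Lemma 12. A pair $i\in I$ is *live* until it has been visited $\bar N$ times. Live pairs receive independent Bernoulli losses with mean $\frac12+\varepsilon(b-\sigma_i)$, and all other losses equal $\frac12$.

Let $n_i\le n$ be the number of episodes in which $i$ is live, and let $N_i\le\bar N$ be the number of visits to $i$ in those episodes. The expected regret against $u$ is

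$$\varepsilon\sum_{i\in I}\mathbb E\big[N_i(b-\sigma_i)+n_iu_i(\sigma_i-b)\big].$$

If $n_i<n$, then $N_i=\bar N$, and so $bN_i\ge6nx\ge|(n-n_i)u_i(\sigma_i-b)|$. The regret is therefore at least

$$\varepsilon\sum_{i\in I}\Big(n\,\mathbb E[u_i(\sigma_i-b)]-\mathbb E[N_i\sigma_i]\Big)\ge\varepsilon\Big(\frac{nxM}{200}-\sum_{i\in I}\mathbb E[N_i\sigma_i]\Big).$$

Fix the other coordinates of $\sigma$, and compare a given value of $\sigma_i$ with the value $b$. At most $\bar N$ observations are affected, each with Kullback–Leibler divergence at most $16\varepsilon^2$. By the chain rule and Pinsker's inequality, the mean of $N_i$ changes by at most $\varepsilon\sqrt8\,\bar N^{3/2}$. Since $\sigma_i$ has mean zero and $\bar N\le4800nx$,

$$\mathbb E[N_i\sigma_i]\le\varepsilon\sqrt8\,\bar N^{3/2}\le nx/400$$

for small enough $c_0$. Every algorithm thus has expected regret at least $c_0M\sqrt{nx}/400$ against $u$. By Lemma 7 and $\mathbb Eu=q$, this is a lower bound on $\Lambda_n(q)$.

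*Lower bound on profiles.* Let $y$ be the largest value of $q$ on a minor pair. We may assume $y>0$, since otherwise $G(q)=0$. Minor pairs with $q_i<y/|X|^2$ contribute at most $\sqrt y$ to $\sum_sR_s$, so the others contribute at least half of this sum.

These other pairs lie in $O(\ln|X|)$ intervals $[x,2x]$ with $x\ge y/|X|^2$. By (4), one interval has $M\sqrt x\ge cG(q)/\ln|X|$. Hence $\Lambda_n(q)\ge c\sqrt n\,G(q)/\ln|X|$ for all large $n$. Comparing with (8) and with $\Lambda_n\le2\sqrt n\,\Phi_P$ as $n\to\infty$ gives both lower bounds. The upper bound on $\Phi_P$ is Theorem 4.

*Lower bound on $B$.* Let $A=\{1,2\}$. Action $j$ at $s_0$ enters the $j$-th of two disjoint chains of $L-1$ states, and both actions advance along a chain. Let $u_j$ be the occupancy measure of the policy that takes $j$ at $s_0$ and action $1$ elsewhere. Put $q=(u_1+u_2)/2$.

Give $(s_0,j)$ and all pairs of chain $j$ a common loss. The MDP then simulates a two-armed bandit with losses multiplied by $L$. The first part of the theorem, applied to that bandit with $x=1/2$, gives $\Lambda_n(q)\ge cL\sqrt n$ for $n\ge2$.

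For the mapping $\pi\equiv1$, the profile in (1) equals $B/\sqrt2$ at $q$. Letting $n\to\infty$ in (8) gives $B\ge cL$. ∎
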